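\documentclass[11pt]{amsart}
\usepackage{amsmath, amsfonts, amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lmm}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\zz}{\mathbb{Z}}
\newcommand{\ve}{\varepsilon}
\newcommand{\id}{\mathrm{Id}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}
\title{Lower bounds for least squares concentration in the Ising model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider the zero-field ferromagnetic Ising model on a simple graph with $n$ vertices and maximum degree at most $r$. We determine, up to logarithmic factors in the exponent, the worst-case probability that the true inverse temperature $\beta$ misses the minimum of the least-squares criterion by a fixed amount $\ve\le 1/4$. The exponent is $\max\{n/r,\sqrt n,n\beta\}$. Thus Chatterjee's exponent $n/r$ is essentially optimal when $r\le \sqrt n$ and $\beta\le 1/r$, and the degree stops mattering beyond $\sqrt n$. We also show that the largest number of metastable states of a simple graph on $n$ vertices is $2^{n-n^{1/2+o(1)}}$.
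\end{abstract}
\maketitle

\section{Introduction and results}\label{intro}
In \cite{ch07}, Chatterjee developed exchangeable pairs into a tool for proving tail bounds. One of his applications holds for the Ising model on any graph and at any temperature: the true inverse temperature nearly minimizes a natural sum of squares, except with a probability that is exponentially small in $n/r$. Here $n$ is the number of vertices and $r$ is the maximum degree. The bound deteriorates as $r$ grows, and it is empty for dense graphs. We ask how much of this deterioration is real. Up to logarithms, it is real until $r$ reaches $\sqrt n$, and not afterwards.

We begin with the lower bound, the matching upper bound, and a counting problem that comes with them. Next we state the abstract inequality responsible for the threshold $\sqrt n$, work out a small example, and review the related literature. All proofs are deferred to section~\ref{proofs}.

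\subsection{A lower bound for least squares}
Let $G$ be a simple graph on $\{1,\ldots,n\}$ with adjacency matrix $A$, and let $\beta\ge0$. Draw $\sigma\in\{-1,1\}^n$ with probability proportional to $\exp(\frac\beta2\sigma^TA\sigma)$. Put
\[
m_i:=(A\sigma)_i,\qquad S(u):=\frac1n\sum_{i=1}^n\bigl(\sigma_i-\tanh(um_i)\bigr)^2,\qquad
\Gamma:=S(\beta)-\inf_{u\ge0}S(u).
\]
If $n\ge3$ and $G$ has maximum degree $r$, the proof of Proposition~1.4 in \cite{ch07} gives
\begin{equation}\label{old}
\pp\biggl\{\Gamma\ge4\sqrt{\frac{r\log n}{n}}+t\biggr\}\le\sqrt{nr\log n}\,\exp\biggl(-\frac{nt^2}{128(r+1)}\biggr).
\end{equation}
Our first result limits every possible improvement of \eqref{old}.

\begin{thm}\label{lower}
There is a numerical constant $C$ with the following property. For all integers $1\le r\le n$, all $\beta\ge0$ and all $t\in[1/n,1/4]$, some graph on $n$ vertices with maximum degree at most $r$ satisfies
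\[
\pp\{\Gamma\ge t\}\ge\exp\Bigl(-C\max\Bigl\{\frac{nt}{r},\ \sqrt{nt},\ nt\beta\Bigr\}\log^3(2r)\Bigr).
\]
\end{thm}

\noindent The main examples are regular graphs of degree $d$ for which $1$ is an eigenvalue whose multiplicity is a fraction $1-O(d^{-1}\log^2d)$ of the number of vertices. On the rare event that we exhibit, each spin in such a graph \emph{equals} the sum of its neighbors. The function $S$ is then strictly decreasing, so the least-squares estimate does not even exist. Neither does the maximum pseudolikelihood estimate.

\subsection{Matching upper bounds}
Each of the three terms in Theorem~\ref{lower} is needed.

\begin{thm}\label{upper}
For every $\ve>0$ there are $c,C>0$, depending only on $\ve$, such that for every $\beta\ge0$ and every simple graph on $n\ge2$ vertices with maximum degree at most $r$, where $1\le r\le n$,
\[
\pp\{\Gamma\ge\ve\}\le C\exp\biggl(-c\max\biggl\{\frac nr,\ \frac{\sqrt n}{(\log n)^{3/2}},\ n\beta\biggr\}\biggr).
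\]
\end{thm}

\noindent For fixed $\ve\le1/4$, the two theorems identify the worst-case exponent as $\max\{n/r,\sqrt n,n\beta\}$, up to powers of $\log n$, for all values of the three parameters. The first term is due to Chatterjee. The second gives a stretched exponential bound with no assumption on either the graph or the temperature.

For small deviations, a standard coloring argument replaces $t^2$ by $t$ in \eqref{old}.

\begin{prop}\label{color}
If the maximum degree is at most $r$, where $r\ge1$, then for all $\beta,t\ge0$,
\[
\pp\{\Gamma\ge t+1/n\}\le(4rn+1)\exp\biggl(-\frac{nt}{2(r+1)}\biggr).
\]
\end{prop}

\noindent By Theorem~\ref{lower}, this exponent is optimal up to a factor $O(\log^3(2r))$ when $\beta\le1/r$ and $r^2/n\le t\le1/4$. We do not determine the exact powers of the logarithms. Nor do we prove a matching upper bound for the terms $\sqrt{nt}$ and $nt\beta$ when $t\to0$.

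\subsection{Counting metastable states}
Call $\sigma$ a \emph{metastable state} of $G$ if $\sigma_im_i>0$ for every $i$. These are the strict local minima of the energy. Equivalently, they are the two-colorings in which each vertex agrees with a strict majority of its neighbors. Let $\mathcal M(n)$ be the largest number of metastable states of a simple graph on $n$ vertices.

\begin{prop}\label{meta}
There are numerical constants $c,C>0$ such that for all $n\ge2$,
\[
\exp(-C\sqrt n\log n)\le\frac{\mathcal M(n)}{2^n}\le C\exp\biggl(-\frac{c\sqrt n}{(\log n)^{3/2}}\biggr).
\]
\end{prop}

\noindent For arbitrary real couplings and fields, Spink \cite{spink} proved Holzman's conjecture that the maximum is $\binom{n}{\lfloor n/2\rfloor}$, which is of order $2^n/\sqrt n$. This is the best earlier upper bound on $\mathcal M(n)$ that we know of. Hastings \cite{hastings} constructed models of bounded degree with many local minima. The use of zero-sum constraints on a grid appears in his work, but his couplings are antiferromagnetic. In our setting every coupling must be $0$ or $+1$.

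\subsection{The abstract result}
The term $\sqrt n$ in the upper bounds comes from the following inequality for independent signs.

\begin{thm}\label{main}
For every $\ve>0$ there are $c,C>0$, depending only on $\ve$, for which the following holds. Let $n\ge2$, and let $A$ be an $n\times n$ matrix with entries in $\{0,1\}$ and zero diagonal. Let $\sigma_1,\ldots,\sigma_n$ be independent $\{-1,1\}$-valued random variables with means $\mu_1,\ldots,\mu_n$, and let $\phi_1,\ldots,\phi_n:\zz\to[-1,1]$ be nondecreasing. Then
\[
\pp\biggl\{\sum_{i=1}^n(\sigma_i-\mu_i)\,\phi_i\bigl((A\sigma)_i\bigr)\ge\ve n\biggr\}\le C\exp\biggl(-\frac{c\sqrt n}{(\log n)^{3/2}}\biggr).
\]
\end{thm}

\noindent The matrix need not be symmetric. There is no corresponding bound for the lower tail. To see this, take fair signs on the complete graph with $n$ even, and $\phi_i=\sgn$. The sum equals $-n$ whenever $\sum_i\sigma_i=0$, which has probability of order $n^{-1/2}$.

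\subsection{Simplest example}
Let $b$ be even, and arrange $n=b^2$ fair signs in a square array. Join two cells if they share neither a row nor a column. By inclusion and exclusion,
\[
m_i=(\text{total sum})-(\text{sum of the row of }i)-(\text{sum of the column of }i)+\sigma_i.
\]
If all $2b$ line sums vanish, then $m_i=\sigma_i$ for every $i$. By Lemma~\ref{block} below, this has probability at least $(b+1)^{-2b}$. Hence the exponent in Theorem~\ref{main} cannot be of larger order than $\sqrt n\log n$.

This graph has degree close to $n$, so disjoint copies of it only give an exponent of about $n/\sqrt r$. To reach $n/r$ we carry out the same inclusion and exclusion over boxes of many shapes. This lowers the degree to about $\sqrt n\log n$ at little cost in probability.

\subsection{Estimation from one configuration}
A version of \eqref{old} already appears in the thesis \cite[Section 3.5]{ch05}. Later work has mostly studied the pseudolikelihood estimator; see Chatterjee \cite{ch07b}, Bhattacharya and Mukherjee \cite{bm}, Ghosal and Mukherjee \cite{gm}, and Dagan, Daskalakis, Dikkala and Kandiros \cite{dddk}. These papers control the error of the estimator when the interaction matrix has bounded operator norm or bounded row sums. Our results, like \eqref{old}, concern the value of the criterion, and they need no such bound. We have not found earlier lower bounds of the type of Theorem~\ref{lower}.

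Conditioning on the spins outside a random set, in order to weaken the dependence, is an idea used in \cite{dddk}. We combine it with Griffiths' positivity argument \cite{griffiths} and the Edwards--Sokal coupling \cite{es}. The proof of Proposition~\ref{color} uses the coloring method of Janson \cite{janson}.

\subsection{Ranks and small ball probabilities}
Bell and Rowlinson \cite{br} bounded the multiplicity of any graph eigenvalue other than $0$ and $-1$: its eigenspace has codimension at least of order $\sqrt n$. This is a relative of the absolute bound of Delsarte, Goethals and Seidel \cite{dgs}, and it explains our threshold. We need a robust form of it, which we obtain by applying a polynomial to the entries of a matrix, as in Alon \cite{alon}.

The low rank approximation in our proof is built by a greedy potential argument in the spirit of Frieze and Kannan \cite{fk}. The small ball estimate follows the Fourier method of Hal\'asz \cite{halasz}, with the Brascamp--Lieb inequality used as in Ball \cite{ball} and Rudelson and Vershynin \cite{rv}. The boxes in our examples are the elementary intervals from the theory of nets \cite{nied}.

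\section{Proofs}\label{proofs}
We construct the examples first. Then we derive the upper bounds from Theorem~\ref{main}, which is proved last. We write $\pp_0$ and $\ee_0$ for the uniform measure on spin configurations. We will often use the following elementary fact:
\begin{equation}\label{rev}
\text{if $Y\le a$ and $\ee Y\ge x>0$, then $\pp\{Y\ge x/2\}\ge x/(2a)$.}
\end{equation}

\begin{lmm}\label{block}
Let $b\ge2$ be even, let $k\ge1$, and put $s=b^k$. There is a regular graph on $s^2$ vertices, of degree $d\le k(b-1)s$, such that
\[
\pp_0\{A\sigma=\sigma\}\ge(s+1)^{-(k+1)s}.
\]
If $0\le\beta\le1/(2d)$, the Ising measure on this graph satisfies
\[
\pp\{A\sigma=\sigma\}\ge(2s+2)^{-(k+1)s}.
\]
\end{lmm}

\noindent{\bf Proof.} The vertex set is $\{0,\ldots,s-1\}^2$. A \emph{$b$-adic interval} of length $b^j$ is a set $\{ab^j,\ldots,(a+1)b^j-1\}$ with $a$ an integer. Let $\delta(x,x')$ be the least $j\ge0$ such that one $b$-adic interval of length $b^j$ contains both $x$ and $x'$. For vertices $(x,y)$ and $(x',y')$, write $\delta=\delta(x,x')$ and $\delta'=\delta(y,y')$. Join them if
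\[
\delta\ge1,\qquad\delta'\ge1,\qquad\delta+\delta'\le k+1.
\]

For $0\le j\le k$, a \emph{box of type $j$} is a product of $b$-adic intervals of lengths $b^{k-j}$ and $b^j$, in this order. The boxes of each type partition the vertices into $s$ sets of size $s$. Let $B_j$ be the $0$--$1$ matrix that records whether two vertices share a box of type $j$. For $1\le j\le k$, define $B_j^+$ in the same way from products of $b$-adic intervals of lengths $b^{k-j+1}$ and $b^j$. Each such product is a union of $b$ boxes of type $j$. We claim that
\begin{equation}\label{incl}
A-\id=\sum_{j=1}^kB_j^+-\sum_{j=0}^kB_j.
\end{equation}
Indeed, counting the admissible $j$ shows that the corresponding entry of the right side is
\[
\bigl(k+2-\max\{\delta,1\}-\max\{\delta',1\}\bigr)_+-\bigl(k+1-\delta-\delta'\bigr)_+.
\]
This is $-1$ if $\delta=\delta'=0$, and it is $0$ if exactly one of $\delta,\delta'$ vanishes. Otherwise it is the indicator of $\delta+\delta'\le k+1$. This proves \eqref{incl}. Taking row sums gives $d=1+kbs-(k+1)s\le k(b-1)s$.

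Let $\mathcal Z_j$ be the event that $\sigma$ sums to zero on every box of type at most $j$. By \eqref{incl}, $A\sigma=\sigma$ on $\mathcal Z_k$. Since $s$ is even, $\pp_0(\mathcal Z_0)\ge(s+1)^{-s}$.

Now let $j\ge1$, and cut the square into horizontal strips of height $b^{j-1}$. Every box of type less than $j$ lies in one strip. Given $\mathcal Z_{j-1}$, the configurations in the strips are therefore independent and identically distributed, and their law is invariant under a change of sign. Group the strips into $b^{k-j}$ bands of height $b^j$. Each band contains $b^j$ boxes of type $j$. The lower and upper halves of a band contribute two independent, identically distributed, symmetric vectors to these $b^j$ box sums. Each vector takes at most $(s+1)^{b^j}$ values, so by Cauchy--Schwarz they cancel with probability at least $(s+1)^{-b^j}$. Multiplying over the bands gives $\pp_0(\mathcal Z_j\mid\mathcal Z_{j-1})\ge(s+1)^{-s}$, and the first bound follows.

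For the second bound, let $P$ be the orthogonal projection onto the span of the indicators of all boxes. Its rank is at most $(k+1)s$. The symmetric matrix $A$ is the identity on $\ker P$ and has norm $d$, so $\sigma^TA\sigma\le s^2+d|P\sigma|^2$. If $\zeta$ is a standard gaussian vector, then
\[
\ee_0e^{\beta d|P\sigma|^2/2}=\ee\,\ee_0e^{\sqrt{\beta d}\langle P\zeta,\sigma\rangle}\le\ee e^{\beta d|P\zeta|^2/2}\le2^{(k+1)s/2}.
\]
Thus $\ee_0e^{\beta\sigma^TA\sigma/2}\le e^{\beta s^2/2}2^{(k+1)s/2}$. Every $\sigma$ with $A\sigma=\sigma$ has weight $e^{\beta s^2/2}$, so the second bound follows from the first. \hfill$\Box$

\vskip.2in
\noindent{\bf Proof of Theorem~\ref{lower}.} Isolated vertices do not affect $n\Gamma$. We may therefore build a graph on $\lceil4nt\rceil\le5nt$ vertices and leave the others isolated. So it suffices to show, for any $n\ge2$ and $r\ge1$, that some graph of maximum degree at most $r$ satisfies
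\[
\pp\{\Gamma\ge1/4\}\ge\exp\bigl(-C(n/R)\log^3(2r)\bigr),\qquad R:=\min\{r,\sqrt n,1/\beta\}.
\]

Suppose first that $R\ge4$. Take $b=2$, and let $k\ge1$ be the largest integer with $k2^k\le R/2$. The graph of Lemma~\ref{block} then has $s^2\le n$ vertices, and its degree satisfies $d\le r$ and $\beta d\le1/2$. Use $\lfloor n/s^2\rfloor$ disjoint copies of it and leave the remaining vertices isolated. The copies cover at least $n/2$ vertices.

If $m_i=\sigma_i$ at all covered vertices, each of them contributes $(1-\tanh u)^2$ to $nS(u)$. Letting $u\to\infty$ and using $\beta\le1/4$, we get
\[
\Gamma\ge\tfrac12(1-\tanh\beta)^2\ge\tfrac9{32}.
\]
This event has probability at least $\exp(-(n/s)(k+1)\log(2s+2))$. The maximality of $k$ gives $1/s\le4(k+1)/R$, and $s=2^k\le r$. The required bound follows.

If $R<4$, use a matching with $\lfloor n/2\rfloor$ edges. When $\tanh\beta\le1/4$, agreement along all edges gives $\Gamma\ge9/32$ as before. When $\tanh\beta>1/4$, disagreement along all edges gives
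\[
\Gamma\ge S(\beta)-S(0)\ge\tfrac12\bigl((1+\tanh\beta)^2-1\bigr)\ge\tfrac9{32}.
\]
Either event has probability at least $(1+e^{2\beta})^{-n/2}\ge e^{-n(1+\beta)}\ge e^{-5n/R}$. \hfill$\Box$

\vskip.2in
\noindent{\bf Proof of Proposition~\ref{meta}.} For the upper bound, apply Theorem~\ref{main} with fair signs, $\phi_i=\sgn$ and $\ve=1$. For the lower bound we may assume $n\ge6$. Let $b$ be the largest even integer with $b^2\le n-2$. Take the graph of Lemma~\ref{block} with $k=1$, together with a clique on the remaining $n-b^2=O(\sqrt n)$ vertices. Setting the spins of the clique to $+1$ produces at least $2^{b^2}(b+1)^{-2b}$ metastable states. \hfill$\Box$

\vskip.2in
\noindent{\bf Proof of Proposition~\ref{color}.} Fix $u\ge0$ and put
\[
\xi_i:=\sigma_i-\tanh(\beta m_i),\qquad g_i:=\tanh(um_i)-\tanh(\beta m_i).
\]
Then $|\xi_i|\le2$, $|g_i|\le1$, and
\begin{equation}\label{expand}
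n\bigl(S(\beta)-S(u)\bigr)=\sum_i(2\xi_ig_i-g_i^2).
\end{equation}
Let $T$ be an independent set of $G$, and condition on the spins outside $T$. For $i\in T$, the $g_i$ are then fixed and the $\xi_i$ are independent and centered. Hoeffding's lemma gives $\ee\exp\sum_{i\in T}(\xi_ig_i-g_i^2/2)\le1$. Partition the vertices into $r+1$ independent sets and apply H\"older's and Markov's inequalities to get
\begin{equation}\label{fixedu}
\pp\{S(\beta)-S(u)\ge t\}\le e^{-nt/(2r+2)}.
\end{equation}

The function $\psi(u)=\sum_{j=1}^r\tanh(ju)$ increases continuously from $0$ towards $r$, and $|S(u)-S(u')|\le4|\psi(u)-\psi(u')|$. For $\delta>0$, let $\mathcal U_\delta$ be the set of $u\ge0$ for which $\psi(u)$ is a multiple of $\delta/4$. Then
\begin{equation}\label{grid}
|\mathcal U_\delta|\le4r/\delta+1,\qquad\min_{u\in\mathcal U_\delta}S(u)\le\inf_{u\ge0}S(u)+\delta.
\end{equation}
A union bound with $\delta=1/n$ finishes the proof. \hfill$\Box$

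\vskip.2in
For a set $W$ of vertices, let $e(W)$ be the number of edges inside $W$, and let $\partial(W)$ be the number of edges with exactly one endpoint in $W$. The next lemma will show that the vertices with small local fields interact weakly.

\begin{lmm}\label{energy}
For every $W$, we have $\ee\exp(-\frac\beta2\sum_{i\in W}\sigma_im_i)\le1$. Moreover, with probability at least $1-e^{-n}$, all sets $W$ simultaneously satisfy
\begin{equation}\label{good}
\beta e(W)+\partial(W)\log\cosh(\beta/2)\le\frac\beta2\sum_{i\in W}\sigma_im_i+3n.
\end{equation}
\end{lmm}

\noindent{\bf Proof.} Write the Gibbs weight as $f_1f_2f_3$. Here $f_1$ is the product of $e^{\beta\sigma_i\sigma_j}$ over the edges inside $W$, and $f_2$ is the product of $e^{\beta\sigma_i\sigma_j/2}$ over the edges leaving $W$. Thus $f_1f_2=\exp(\frac\beta2\sum_{i\in W}\sigma_im_i)$.

Each of $f_1,f_2,f_3$ is a product of factors $\cosh x+\sigma_i\sigma_j\sinh x$ with $x\ge0$. Its expansion in square-free monomials therefore has nonnegative coefficients. Comparing constant terms gives $\ee_0(f_1f_2f_3)\ge\ee_0f_1\,\ee_0f_2\,\ee_0f_3$, and so
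\[
\ee\frac1{f_1f_2}=\frac{\ee_0f_3}{\ee_0(f_1f_2f_3)}\le\frac1{\ee_0f_1\,\ee_0f_2}.
\]
Now $\ee_0f_1\ge\max\{1,2^{-n}e^{\beta e(W)}\}$ and $\ee_0f_2\ge\cosh(\beta/2)^{\partial(W)}$. This proves the first claim. By Markov's inequality, \eqref{good} fails for a given $W$ with probability at most $2^ne^{-3n}$. Summing over $W$ proves the second. \hfill$\Box$

\vskip.2in
\noindent{\bf Proof of Theorem~\ref{upper}.} It suffices to bound $\pp\{\Gamma\ge3\ve\}$ for $\ve\le1$. All constants below depend only on $\ve$.

\smallskip
\emph{Large $\beta$.} Let $W=\{i:\sigma_im_i<0\}$. Vertices with $m_i=0$ do not contribute to $\Gamma$, so
\[
n\Gamma\le\sum_{i:m_i\ne0}\xi_i^2\le4e^{-4\beta}n+4|W|.
\]
Fix a large $\beta_0\ge1$. If $\beta\ge\beta_0$, then $\Gamma\ge\ve$ forces $|W|\ge\ve n/8$. By the first part of Lemma~\ref{energy} and a union bound over the possible sets $W$, this has probability at most $2^ne^{-\beta\ve n/16}\le e^{-\beta\ve n/32}$. Since $n\beta\ge n$, the theorem holds in this case.

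\smallskip
From now on $\beta\le\beta_0$. Fix $u\ge0$. We will bound $\pp\{S(\beta)-S(u)\ge2\ve\}$ by $Ce^{-cw}$ for each of the three terms $w$ in the theorem. The theorem then follows from \eqref{grid} with $\delta=\ve$, because the second term absorbs the factor $|\mathcal U_\ve|=O(n)$.

The term $n/r$ is covered by \eqref{fixedu}. For the other two, by \eqref{expand} and Lemma~\ref{energy}, it suffices to bound the probability of the event
\[
\mathcal B:=\Bigl\{\text{\eqref{good} holds for all $W$, and }\sum_i\xi_ig_i\ge\ve n\Bigr\}.
\]

\smallskip
\emph{Selecting a weakly interacting set.} Fix $\sigma\in\mathcal B$, and let $d_i$ denote the degree of $i$. For $M>0$, applying \eqref{good} to $\{i:\beta\sigma_im_i<-M\}$ shows that this set has at most $6n/M$ elements. Next apply \eqref{good} to $U=\{i:\beta|m_i|\le M\}$. Since $\beta\le\beta_0$ and $\sum_{i\in U}d_i=2e(U)+\partial(U)$, we get
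\[
\sum_{i\in U}\beta^2d_i\le C_1n,\qquad C_1=C_1(M,\beta_0).
\]
Let $U'=\{i\in U:\beta^2d_i\le D\}$. As $|\xi_i|\le2e^{-2M}$ when $\beta\sigma_im_i>M$, choosing first $M$ and then $D$ large gives
\begin{equation}\label{outside}
\sum_{i\notin U'}|\xi_i|\le\Bigl(2e^{-2M}+\frac{12}M+\frac{2C_1}D\Bigr)n\le\frac{\ve n}4.
\end{equation}

The set $U'$ depends on its own spins, so we replace it by a set that does not. Let $T_0$ be a uniformly random set of vertices, independent of $\sigma$. Put $M'=M+\sqrt{8D/\ve}$ and
\[
\hat m_i:=2\sum_{j\notin T_0}A_{ij}\sigma_j,\qquad T_1:=\{i\in T_0:\beta^2d_i\le D,\ \beta|\hat m_i|\le M'\}.
\]
Given $\sigma$, the variable $\hat m_i$ has mean $m_i$ and variance $d_i$, and it is independent of the event $\{i\in T_0\}$. By Chebyshev's inequality, each $i\in U'$ lies in $T_1$ with probability at least $1-\ve/8$, given $\sigma$ and given $i\in T_0$. Together with \eqref{outside}, this yields
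\[
\ee\Bigl(\sum_{i\in T_1}\xi_ig_i\Bigm|\sigma\Bigr)\ge\frac12\Bigl(\ve n-\frac{\ve n}4-\frac{\ve n}4\Bigr)=\frac{\ve n}4.
\]
Also $\beta|m_i|\le M'+\beta|m_i-\hat m_i|$ for $i\in T_1$. So \eqref{good} with $W=T_1$ gives $\ee(\beta e(T_1)\mid\sigma)\le C_2n$, where $C_2=3+(M'+\sqrt D)/2$.

Form $T_2$ by keeping each element of $T_1$ with probability $q$, using independent coins. On $\mathcal B$ we then have
\begin{equation}\label{select}
\ee\Bigl(\sum_{i\in T_2}\xi_ig_i\Bigm|\sigma\Bigr)\ge\frac{q\ve n}4,\qquad\ee(\beta e(T_2)\mid\sigma)\le C_2q^2n.
\end{equation}
The set $T_2$ is defined for every $\sigma$. It is a subset of $T_0$ determined by $T_0$, the coins, and the spins outside $T_0$. Let $\mathcal F$ record $T_0$, the coins, and all spins outside $T_2$. Given $\mathcal F$, the spins in $T_2$ thus follow the Ising model on the induced subgraph, with external fields $\beta h_i$, where $h_i=\sum_{j\notin T_2}A_{ij}\sigma_j$.

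\smallskip
\emph{The term $n\beta$.} Assume $\beta>0$ and take $q=\beta\min\{1/\beta_0,\ve/(32C_2)\}$. Let $T$ be the set of vertices of $T_2$ with no neighbor in $T_2$, and let $Y=\sum_{i\in T}\xi_ig_i$. Since $|T_2\setminus T|\le2e(T_2)$, it follows from \eqref{select} that $\ee(Y\mid\sigma)\ge q\ve n/8$ on $\mathcal B$. Also $\ee(|T|\mid\sigma)\le qn$.

Given $\mathcal F$, the terms of $Y$ are independent and centered, and each lies in an interval of length at most $2$. Take $\lambda=\ve/8$. Hoeffding's lemma, followed by Jensen's inequality conditionally on $\sigma$, gives
\[
1\ge\ee e^{\lambda Y-\lambda^2|T|/2}\ge\pp(\mathcal B)\,e^{q\ve^2n/128}.
\]
Hence $\pp(\mathcal B)\le e^{-cn\beta}$.

\smallskip
\emph{The term $\sqrt n/(\log n)^{3/2}$.} Now take $q=\ve/(128C_2)$. Mark each edge inside $T_2$ whose endpoints have equal spins, independently with probability $1-e^{-2\beta}$. Let $T$ be the set of vertices of $T_2$ that lie on no marked edge. Given $\mathcal F$, the joint law of the marks and the spins in $T_2$ is proportional to
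\[
\prod_{i\in T_2}e^{\beta h_i\sigma_i}\prod_{\{i,j\}\text{ marked}}(e^{2\beta}-1)\mathbf 1_{\{\sigma_i=\sigma_j\}}.
\]
So, given $\mathcal F$, the marks, and the spins outside $T$, the spins in $T$ are independent with means $\mu_i=\tanh(\beta h_i)$. Define
\[
Y:=\sum_{i\in T}(\sigma_i-\mu_i)\bigl(\tanh(um_i)-\mu_i\bigr).
\]
Under this conditioning, $m_i$ is a constant plus $\sum_{j\in T}A_{ij}\sigma_j$. Theorem~\ref{main} therefore applies to $Y/2$, after adding $n-|T|$ dummy variables with $\phi_i=0$. It gives
\begin{equation}\label{Ytail}
\pp\{Y\ge q\ve n/16\}\le C\exp\bigl(-c\sqrt n/(\log n)^{3/2}\bigr).
\end{equation}

On the other hand, $\sum_{i\in T_2}|\mu_i-\tanh(\beta m_i)|\le2\beta e(T_2)$, and the map $x\mapsto(\sigma_i-x)(\tanh(um_i)-x)$ is $4$-Lipschitz on $[-1,1]$. Thus
\[
Y\ge\sum_{i\in T_2}\xi_ig_i-2|T_2\setminus T|-8\beta e(T_2).
\]
Given $\sigma$ and $T_2$, the mean of $|T_2\setminus T|$ is at most $4\beta e(T_2)$. By \eqref{select}, on $\mathcal B$ we get
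\[
\ee(Y\mid\sigma)\ge q\ve n/4-16C_2q^2n=q\ve n/8.
\]
Since $Y\le4n$, \eqref{rev} shows that the left side of \eqref{Ytail} is at least $(q\ve/64)\pp(\mathcal B)$. This gives the last of the three bounds. \hfill$\Box$

\vskip.2in
It remains to prove the abstract result. We use the following gaussian form of the Brascamp--Lieb inequality, which is a case of Theorem 1(i) of Chen, Dafnis and Paouris \cite{cdp}. Let $X$ be a centered gaussian vector whose covariance matrix $\Pi$ satisfies $\Pi\preceq\id$, and suppose $\pi_j:=\Pi_{jj}>0$ for all $j$. Then, for nonnegative measurable functions $f_j$,
\begin{equation}\label{BL}
\ee\prod_jf_j(X_j)\le\prod_j\bigl(\ee f_j(X_j)^{1/\pi_j}\bigr)^{\pi_j}.
\end{equation}

\vskip.1in
\noindent{\bf Proof of Theorem~\ref{main}.} We may assume that $\ve\le1$, and that $n$ is large in terms of $\ve$.

\smallskip
\emph{Step 0: fair signs and thresholds.} Generate $\sigma_i$ from an independent bit $\chi_i$ with $\pp\{\chi_i=1\}=1-|\mu_i|$. Let $\sigma_i$ be a fair sign if $\chi_i=1$, and let $\sigma_i=\sgn\mu_i$ otherwise. A direct computation gives
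\[
\ee(\chi_i\sigma_i\mid\sigma)=\frac{\sigma_i-\mu_i}{1+|\mu_i|}.
\]
Since $\phi_i$ is nondecreasing, there are random thresholds $\theta_i\in\zz+\frac12$, independent of everything else, with $\ee\sgn(x-\theta_i)=\frac12(1+|\mu_i|)\phi_i(x)$ for all integers $|x|\le n$. The sum in the theorem is then twice the conditional mean, given $\sigma$, of
\[
\sum_i\chi_i\sigma_i\sgn\bigl((A\sigma)_i-\theta_i\bigr).
\]
Apply \eqref{rev}, condition on the $\chi_i$ and $\theta_i$, and absorb the spins with $\chi_i=0$ into the thresholds. With $\eta=\ve/32$, it now suffices to prove
\begin{equation}\label{goal}
\pp_0\Bigl\{\sum_{i=1}^N\sigma_i\sgn\bigl((A\sigma)_i-\theta_i\bigr)\ge8\eta n\Bigr\}\le3e^{-k}.
\end{equation}
Here $N\le n$, $A$ is any $N\times N$ $0$--$1$ matrix with zero diagonal, the $\theta_i\in\zz+\frac12$ are fixed, and the parameters are
\begin{gather*}
\ell=\log(n+1),\qquad\gamma=\frac{(\eta e^{-3})^{12}}{38},\qquad K=\frac{\gamma^3\eta}3\sqrt{\frac n\ell},\\
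\Lambda=\frac{n\ell}K,\qquad k=\Bigl\lfloor\frac{\eta n}{4\Lambda}\Bigr\rfloor.
\end{gather*}
Note that $k$ has order $\sqrt n/(\log n)^{3/2}$.

\smallskip
\emph{Step 1: removing a matrix of low rank.} We maintain a set $I$ of columns and a list $\mathcal R$ of rows, with repetitions allowed. Initially $I=\{1,\ldots,N\}$ and $\mathcal R$ is empty. Let $a_i\in\rr^I$ be the restriction of row $i$ of $A$ to $I$, and define
\begin{gather*}
H=\id+\sum_{i\in\mathcal R}a_ia_i^T,\qquad Q=H^{-1},\qquad\rho_i=(1+a_i^TQa_i)^{1/2},\\
E_{ij}=(Qa_i)_j,\qquad\Sigma_{ii'}=\frac{a_i^TQa_{i'}}{\rho_i\rho_{i'}}.
\end{gather*}
Then $0\prec Q\preceq\id$ and $1\le\rho_i^2\le n+1$. Make the following moves for as long as one of them is available.
\begin{enumerate}
\item[(a)] If $\sum_i\Sigma_{ii'}^2>\Lambda$ for some $i'$, append $i'$ to $\mathcal R$.
\item[(b)] If $\sum_iE_{ij}^2/\rho_i^2>\ell/\eta$ for some $j\in I$, delete $j$ from $I$.
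\item[(c)] If $1-Q_{jj}>\gamma^2$ for some $j\in I$, delete $j$ from $I$.
\end{enumerate}
By the rank one update formulas, appending $i'$ multiplies $\rho_i^2$ by $1-\Sigma_{ii'}^2$ and multiplies $\det H$ by $\rho_{i'}^2$. By the Schur complement formulas, deleting $j$ subtracts $E_{ij}^2/Q_{jj}\ge E_{ij}^2$ from $\rho_i^2$ and multiplies $\det H$ by $Q_{jj}$.

Thus the potential $\sum_i\log\rho_i^2\in[0,n\ell]$ never increases. It drops by at least $\Lambda$ in move (a) and by at least $\ell/\eta$ in move (b). So there are at most $K$ moves (a) and at most $\eta n$ moves (b). The quantity $\log\det H$ starts at $0$ and stays nonnegative. It increases only in move (a), by at most $\ell$, and it drops by at least $\gamma^2$ in move (c). So there are at most $K\ell/\gamma^2\le\eta n$ moves (c).

The process therefore stops after deleting at most $2\eta n$ columns. At that point, for all $i'$ and all $j\in I$,
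\begin{equation}\label{stop}
\sum_i\Sigma_{ii'}^2\le\Lambda,\qquad\sum_i\frac{E_{ij}^2}{\rho_i^2}\le\frac\ell\eta,\qquad1-Q_{jj}\le\gamma^2.
\end{equation}

Condition on the spins outside $I$, absorb them into the thresholds, and discard the terms with $i\notin I$ in \eqref{goal}. From now on $i$ and $j$ range over $I$, the matrix $A$ is restricted to $I\times I$, and $m_i=\langle a_i,\sigma\rangle$. We must show that $\pp_0\{F\ge6\eta n\}\le3e^{-k}$, where
\[
F:=\sum_{i\in I}\sigma_i\sgn(m_i-\theta_i).
\]
Write $A=L+E$, where $E=AQ$ has the entries $E_{ij}$ above and
\[
L=A(\id-Q)=AQ\sum_{i'\in\mathcal R}a_{i'}a_{i'}^T.
\]
Then $L$ has rank at most $K$. The vector $L\sigma$ is determined by the integers $\langle a_{i'},\sigma\rangle$ for $i'\in\mathcal R$, so it takes at most $(2n+1)^K$ values. Also $\sum_jE_{ij}^2=a_i^TQ^2a_i\le\rho_i^2$.

\smallskip
\emph{Step 2: using that the entries are $0$ or $1$.} The matrix with entries $M_{ij}=L_{ij}(L_{ij}-1)$ has rank at most $K^2+K\le2K^2$. Moreover,
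\[
M_{ij}=\begin{cases}E_{ij}(E_{ij}+1)&\text{if }A_{ij}=0,\\E_{ij}(E_{ij}-1)&\text{if }A_{ij}=1.\end{cases}
\]
So row $i$ of $M$ has Euclidean norm at most $2\rho_i^2$. If $P$ is the orthogonal projection onto the row space of $M$, it follows that $|M_{ij}|\le2\rho_i^2\sqrt{P_{jj}}$. Let $J=\{j:P_{jj}>\gamma^4/4\}$. Since $\tr P\le2K^2$,
\begin{equation}\label{J}
|J|\le8K^2/\gamma^4\le\gamma^2\eta^2n/\ell\le\eta n.
\end{equation}
For $j\notin J$ we have $|M_{ij}|\le\gamma^2\rho_i^2$. Recalling that $A_{ii}=0$, we conclude that
\begin{equation}\label{entries}
|E_{ij}|\le1+\gamma\rho_i\quad\text{for }j\notin J,\qquad E_{ii}\le\gamma\rho_i\quad\text{for }i\notin J.
\end{equation}
The second bound is one-sided, and this is the source of the asymmetry in the theorem.

\smallskip
\emph{Step 3: few sums are close to their thresholds.} Let
\[
\mathcal C=\mathcal C(\sigma):=\{i:|m_i-\theta_i|<2\gamma\rho_i\}.
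\]
We claim that
\begin{equation}\label{close}
\pp_0\{|\mathcal C|\ge\eta n\}\le2e^{-k}.
\end{equation}
Put $w_{ij}=E_{ij}^2/\rho_i^2$, so that $\sum_jw_{ij}\le1$. Since $|m_i-\theta_i|\ge1/2$, every $i\in\mathcal C$ has $4\gamma\rho_i>1$. For such $i$ we get $\Sigma_{ii}=1-\rho_i^{-2}\in[1/2,1]$, and \eqref{entries} gives $w_{ij}\le25\gamma^2$ for $j\notin J$.

For a sequence $\mathbf i=(i_1,\ldots,i_k)\in I^k$, let $B$ be the matrix with rows $a_{i_t}^T/\rho_{i_t}$. Put
\[
\Sigma_{\mathbf i}:=BQB^T=(\Sigma_{i_si_t})_{s,t\le k},\qquad q_j:=\sum_{t=1}^kw_{i_tj}.
\]
Thus $q_j$ is the squared norm of column $j$ of $BQ$. Call $\mathbf i$ \emph{regular} if
\[
k/2\le\tr\Sigma_{\mathbf i}\le k,\qquad\tr\Sigma_{\mathbf i}^2\le2k,\qquad\sum_jq_j^2\le108\gamma^2k.
\]
This property does not depend on $\sigma$.

Fix $\sigma$ with $|\mathcal C|\ge\eta n$, and draw $\mathbf i$ uniformly from $\mathcal C^k$. The first condition always holds. By \eqref{stop},
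\[
\ee\sum_{s\ne t}\Sigma_{i_si_t}^2\le\frac{k^2\Lambda}{\eta n}\le\frac k4,
\]
so the second condition fails with probability at most $1/4$. Let $\bar w_j$ be the average of $w_{ij}$ over $i\in\mathcal C$. Then $\sum_j\bar w_j\le1$, and $\bar w_j\le\ell/(\eta^2n)$ by \eqref{stop}. Using \eqref{J}, for large $n$ we have
\[
\ee\sum_jq_j^2\le k\Bigl(25\gamma^2+\sum_{j\in J}\bar w_j\Bigr)+k^2\sum_j\bar w_j^2\le26\gamma^2k+\frac{k^2\ell}{\eta^2n}\le27\gamma^2k.
\]
So the third condition also fails with probability at most $1/4$. Hence $\mathcal C^k$ contains at least $(\eta n)^k/2$ regular sequences. Taking expectations over $\sigma$ gives
\begin{equation}\label{count}
\pp_0\{|\mathcal C|\ge\eta n\}\le2\eta^{-k}\max_{\mathbf i\text{ regular}}\pp_0\{\mathbf i\in\mathcal C^k\}.
\end{equation}

Fix a regular $\mathbf i$, and put $z_t=\theta_{i_t}/\rho_{i_t}$. If $\mathbf i\in\mathcal C^k$, then $|B\sigma-z|^2\le4\gamma^2k$. Let $\zeta$ be a standard gaussian vector in $\rr^k$. The formula for its characteristic function gives
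\[
\pp_0\{\mathbf i\in\mathcal C^k\}\le e^{2k}\,\ee_0e^{-|B\sigma-z|^2/(2\gamma^2)}\le e^{2k}\,\ee\prod_j\bigl|\cos\bigl((B^T\zeta)_j/\gamma\bigr)\bigr|.
\]
Write $\zeta=\zeta'+\zeta''$ as a sum of independent centered gaussian vectors, where $\zeta'$ has covariance $(\id+BB^T)^{-1}$, and condition on $\zeta''$. The vector $X=B^T\zeta'$ has covariance
\[
\Pi=B^T(\id+BB^T)^{-1}B\preceq\id.
\]
Let $\pi_j=\Pi_{jj}$. We bound the factors with $\pi_j=0$ by $1$ and omit them.

Modulo $\pi$, a unimodal density is at most $1/\pi$ plus its maximum. Also $\cos x\le e^{-x^2/2}$ for $|x|\le\pi/2$. Therefore, for every real $y$,
\[
\ee|\cos(y+X_j/\gamma)|^{1/\pi_j}\le\sqrt{2\pi\pi_j}\,\Bigl(\frac1\pi+\frac\gamma{\sqrt{2\pi\pi_j}}\Bigr)\le\sqrt{\pi_j}+\gamma.
\]
Let $\tau=\sum_j\pi_j\le k$. Apply \eqref{BL}, and then Jensen's inequality with weights $\pi_j/\tau$, to get
\begin{equation}\label{ball}
e^{-2k}\,\pp_0\{\mathbf i\in\mathcal C^k\}\le\prod_j(\gamma+\sqrt{\pi_j})^{\pi_j}\le\biggl(\gamma+\Bigl(\frac1\tau\sum_j\pi_j^2\Bigr)^{1/2}\biggr)^\tau.
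\end{equation}

We now bound $\tau$ from below and $\sum_j\pi_j^2$ from above. Let $\lambda_1,\ldots,\lambda_k$ be the eigenvalues of $\Sigma_{\mathbf i}$. Since $BB^T\succeq\Sigma_{\mathbf i}$, the Cauchy--Schwarz inequality and regularity give
\[
\tau\ge\sum_t\frac{\lambda_t}{1+\lambda_t}\ge\frac{(\sum_t\lambda_t)^2}{\sum_t(\lambda_t+\lambda_t^2)}\ge\frac k{12}.
\]
Next, take $y\in\rr^k$ and $x=B^Ty$. Since $0\preceq\id-Q\preceq\id$, the last bound in \eqref{stop} yields
\[
|x_j|\le|(QB^Ty)_j|+|((\id-Q)x)_j|\le\sqrt{q_j}\,|y|+\gamma|x|.
\]
Consequently
\[
\pi_j=\sup_{y\ne0}\frac{(B^Ty)_j^2}{|y|^2+|B^Ty|^2}\le q_j+\gamma^2.
\]
Multiplying by $\pi_j$ and summing, we get $\sum_j\pi_j^2\le\frac12\sum_j(\pi_j^2+q_j^2)+\gamma^2k$, and so $\sum_j\pi_j^2\le110\gamma^2k$.

The right side of \eqref{ball} is therefore at most $(38\gamma)^{k/12}=(\eta e^{-3})^k$. Substituting into \eqref{count} proves \eqref{close}.

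\smallskip
\emph{Step 4: the other sums can be predicted.} Let $\mathcal E$ be the event that $F\ge6\eta n$ and $|\mathcal C|<\eta n$. On $\mathcal E$, at least $|I|/2+3\eta n$ indices satisfy $\sigma_i(m_i-\theta_i)>0$. By \eqref{J}, the set
\[
\mathcal D:=\{i\notin J:\sigma_i(m_i-\theta_i)\ge2\gamma\rho_i\}
\]
then has at least $|I|/2+\eta n$ elements.

Put $p=\eta\gamma^2/4$. Let $T\subseteq I$ contain each index with probability $p$, independently of the other indices and of $\sigma$. For $y\in\rr^I$ define
\[
Z_i:=\frac1{1-p}\sum_{j\notin T}E_{ij}\sigma_j,\qquad Y(y):=\sum_{i\in T}\sigma_i\sgn(y_i+Z_i-\theta_i).
\]
Fix $\sigma\in\mathcal E$ and $i\in\mathcal D$, and condition on $i\in T$. Then $Z_i$ has mean $m_i-(L\sigma)_i-E_{ii}\sigma_i$ and variance at most $2p\rho_i^2$. With probability at least $1-2p/\gamma^2$, it differs from its mean by less than $\gamma\rho_i$. In that case \eqref{entries} gives
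\[
\sigma_i\bigl((L\sigma)_i+Z_i-\theta_i\bigr)>\sigma_i(m_i-\theta_i)-E_{ii}-\gamma\rho_i\ge0.
\]
Bounding all other terms below by $-1$, we obtain on $\mathcal E$
\[
\ee\bigl(Y(L\sigma)\mid\sigma\bigr)\ge p\bigl(2|\mathcal D|-|I|-4pn/\gamma^2\bigr)\ge p\eta n.
\]
By \eqref{rev}, it follows that $\pp\{Y(L\sigma)\ge p\eta n/2\}\ge(p\eta/2)\,\pp_0(\mathcal E)$.

On the other hand, fix $y$, and condition on $T$ and on the spins outside $T$. Then $Y(y)$ is a sum of at most $n$ independent symmetric terms bounded by $1$. Hoeffding's inequality and a union bound over the possible values of $L\sigma$ give
\[
\pp_0(\mathcal E)\le\frac2{p\eta}(2n+1)^Ke^{-p^2\eta^2n/8}\le e^{-k}
\]
for large $n$. Together with \eqref{close}, this proves \eqref{goal}. \hfill$\Box$

\end{document}
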